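# How Many Evaluations of a Blockwise Nonlinear Term Does a Deterministic Method Need to Solve a Generalized Absolute Value Equation?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the equation $Ax-B|x|+f(x)=b$ in $\mathbb R^n$, where $f$ is Lipschitz, acts separately on blocks of $d$ coordinates, and is known only through its values. We assume that the Picard map is a contraction with margin $\delta$, in the sense of an explicit bound on the Lipschitz constant. A deterministic method is given that reaches relative error $\varepsilon$ with $O_d\big(\delta^{-\frac{d-1}{d+1}}\log\frac n\delta\,\log\frac1{\delta\varepsilon}\big)$ evaluations of $f$. The exponent is sharp. For $d\ge2$, small $\delta$ and $n\ge\delta^{-10}$, every deterministic method needs $\Omega_d\big(\delta^{-\frac{d-1}{d+1}}/\log\frac1\delta\big)$ evaluations in the worst case, even when $B=0$ and $\varepsilon=1/10$. Only evaluations of $f$ are counted, not arithmetic operations.

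**Keywords** Generalized absolute value equation with nonlinear term, evaluation complexity, global convergence, lower bound.

**MSC(2010)** 65H10, 65Y20, 68Q17.

## 1. Introduction

Ma, Wu and Xie [9] introduced the generalized absolute value equation with nonlinear term (NGAVE)

$$Ax-B|x|+f(x)=b, \tag{1.1}$$

where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $f$ has Lipschitz constant $L>0$. They proved unique solvability when $\|A^{-1}\|(\|B\|+L)<1$. For a splitting $A=M-N$ they proposed the iteration

$$x^{(k+1)}=(M+\Omega)^{-1}\big((N+\Omega)x^{(k)}+B|x^{(k)}|-y^{(k)}+b\big),\qquad y^{(k+1)}=\frac{f(x^{(k+1)})+\alpha y^{(k)}}{\alpha+1}.$$

This method has full access to $A$ and $B$, but treats $f$ as a black box that is called once per step. The terms tested in [9], $\sin x$ and $\cos x$, act on each coordinate separately. A discretized system with $d$ unknowns per grid point likewise gives a term that acts on blocks of $d$ coordinates. The iteration makes no use of this structure. We ask: *how many evaluations of $f$ are needed, and how does this number depend on the block size?*

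Put

$$\ell=\min\{\sigma_{\min}(A-BD): D\text{ diagonal},\ |D|\le I\}.$$

For $B=I$, the number $1/\ell$ is the condition number of Zamani and Hladík [15].

**Assumption 1.1.** *We have $n=md$ and $f(x)=(f_1(x_1),\dots,f_m(x_m))$, where each $f_i:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz. Moreover, $L\le(1-\delta)\ell$ with $0<\delta\le1/2$.*

Since $\ell\ge\sigma_{\min}(A)-\|B\|$, the last inequality holds whenever

$$\|A^{-1}\|(\|B\|+L)\le1-\delta. \tag{1.2}$$

Small margins arise naturally. In Example 5.2 of [9] with $p=2$, the margin tends to zero as the mesh is refined.

A *method* is given $A,B,b,L,\delta$, the blocks, and a bound $R\ge\|x^*\|$ on the solution. It chooses points $x$ adaptively and receives $f(x)$. All other computation is free. Let $\mathrm{Ev}_d(n,\delta,\varepsilon)$ be the least number of evaluations with which a deterministic method can guarantee an output within $\varepsilon R$ of $x^*$ under Assumption 1.1.

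Picard iteration uses $O(\delta^{-1}\log\frac1\varepsilon)$ evaluations. For unstructured contractions in high dimension, the order $\delta^{-1}$ cannot be improved [13, 14]. Ellipsoid methods depend only logarithmically on $\delta$, but their evaluation bounds are at least linear in $n$ [6, 14].

Separability has mostly been exploited in convex minimization. Piecewise linear approximation treats scalar summands [5, 10]. Dong, Jiang, Lee, Padmanabhan and Ye [4] minimize a sum of convex functions of small groups of variables with a nearly linear number of calls to individual summands. These calls are chosen one after another, so their result gives no bound sublinear in $n$ on evaluations of the whole term. In addition, (1.1) need not come from a minimization problem.

Our main result determines the power of $\delta$ for every block size.

**Theorem 1.1.** *Let $n$ be a multiple of $d$, and let $0<\delta,\varepsilon\le1/2$. There are positive constants $C_d,c_d,\delta_d$, depending only on $d$, with the following properties.*

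*(1) For every $d\ge1$,*
$$\mathrm{Ev}_d(n,\delta,\varepsilon)\le C_d\,\delta^{-\frac{d-1}{d+1}}\log\frac n\delta\,\log\frac1{\delta\varepsilon}.$$

*(2) If $d\ge2$, $\delta\le\delta_d$, $n\ge\delta^{-10}$ and $\varepsilon\le1/10$, then*
$$\mathrm{Ev}_d(n,\delta,\varepsilon)\ge c_d\,\delta^{-\frac{d-1}{d+1}}\Big/\log\frac1\delta .$$
*This already holds for equations that satisfy (1.2) with $B=0$.*

The exponents for $d=1,2,3$ are $0$, $1/3$ and $1/2$. Thus every fixed block size gives a polynomial saving in $\delta$, while blocks of size two already rule out a polylogarithmic bound.

Several ingredients are borrowed. Our error certificates are a form of the $\varepsilon$-enlargement of a monotone operator, and we average them as in [1]. The reweighting argument follows the pattern of the weighted majority algorithm [8] and of Clarkson's algorithm [2]. The lower bound combines a resisting oracle [11], pointer chasing [12], and the constant-or-balanced promise of Deutsch and Jozsa [3].

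Section 2 treats solvability and certificates. Section 3 describes the method, and Section 4 proves part (1) of Theorem 1.1. Section 5 constructs the examples for part (2), and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $v^\pm=\max(\pm v,0)$ componentwise. We write

$$h=\delta^{1/(d+1)},\qquad \kappa=\delta^{-\frac{d-1}{d+1}}=h^{-(d-1)}=h^2/\delta\ \ge 1. \tag{1.3}$$

## 2. Unique solvability and error certificates

**Lemma 2.1.** *If $\ell>0$, then $F(x)=Ax-B|x|$ is a bijection of $\mathbb R^n$, and $\|F(x)-F(x')\|\ge\ell\|x-x'\|$.*

**Proof.** We have $|x|-|x'|=D(x-x')$ for some diagonal $D$ with $|D|\le I$. This gives the inequality, which implies that $F$ is injective and has closed range. The range is also open, by invariance of domain. □

After dividing (1.1) by $L$, we may take $L=1$. Then $\Phi(y)=F^{-1}(b-y)$ is a known $(1-\delta)$-Lipschitz map. Equation (1.1) reads $x=\Phi(f(x))$, so it has a unique solution $x^*$.

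For $z=(x,y)\in\mathbb R^d\times\mathbb R^d$ define

$$Q(z)=(1+2\delta)\|x\|^2-\|y\|^2\le2\|x\|^2 .$$

Let $\mathcal G=\{(\Phi(y),y):y\in\mathbb R^n\}$, and write $z_i=(x_i,y_i)$ for the blocks of $z\in\mathcal G$. Since $(1+2\delta)(1-\delta)^2\le1$,

$$\sum_iQ(z_i-z_i')\le0\qquad(z,z'\in\mathcal G). \tag{2.1}$$

**Definition 2.1.** A *data point* of block $i$ is a pair $(v,f_i(v))$ that has been evaluated. A point $(x,y)$ is *consistent* for block $i$ if $\|y-f_i(v)\|\le\|x-v\|$ for all its data points.

Every point of the graph of $f_i$ is consistent. Also, $Q(z-\zeta)\ge0$ whenever $z$ is consistent and $\zeta$ is a data point.

**Definition 2.2.** A *certificate of level $E$* is a family of functions $c_i(z)=Q(z-\bar z_i)+a_i$, with $\bar z_i=(\bar x_i,\bar y_i)$ and $a_i\in\mathbb R$, such that

- (C1) $c_i(z)\ge0$ at every point $z$ consistent for block $i$;
- (C2) $\sum_ic_i(z_i)\le E$ for every $z\in\mathcal G$.

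A certificate remains valid when more data are collected.

We use Kirszbraun's theorem [7]: a 1-Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a 1-Lipschitz extension to $\mathbb R^d$.

**Lemma 2.2.** *A certificate of level $E$ has $a_i\ge0$ and $\sum_ia_i\le E$. Every point $\zeta=(\xi,\eta)$ consistent for block $i$ satisfies*

$$\delta\|\xi-\bar x_i\|^2\le c_i(\zeta)+a_i. \tag{2.2}$$

*In particular, $\|\bar x-x^*\|^2\le2E/\delta$.*

**Proof.** Condition (C1) at $(\bar x_i,f_i(\bar x_i))$ gives $a_i\ge0$. Condition (C2) at $(\Phi(\bar y),\bar y)$ gives $\sum_ia_i\le E$.

Put $t=\|\xi-\bar x_i\|$. Apply Kirszbraun's theorem to the data together with $\zeta$. It gives a consistent point $((\xi+\bar x_i)/2,\eta')$ with $\|\eta-\eta'\|\le t/2$. By (C1), $\|\eta'-\bar y_i\|^2\le(1+2\delta)t^2/4+a_i$. Hence

$$\|\eta-\bar y_i\|^2\le2\|\eta-\eta'\|^2+2\|\eta'-\bar y_i\|^2\le(1+\delta)t^2+2a_i,$$

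which is (2.2). For the last claim, sum (2.2) over the blocks of $(x^*,f(x^*))\in\mathcal G$. □

**Lemma 2.3.** *Once $f(0)$ has been evaluated, the choice $\bar z_i=(0,f_i(0))$, $a_i=0$ gives a certificate of level $4R^2/\delta^2$.*

**Proof.** Condition (C1) is immediate. We have $\|\Phi(f(0))-x^*\|\le\|x^*\|$, so $\|\Phi(f(0))\|\le2R$. For $z\in\mathcal G$ and $t=\|y-f(0)\|$, it follows that

$$\sum_ic_i(z_i)\le(1+2\delta)\big(2R+(1-\delta)t\big)^2-t^2\le\frac{4R^2(1+2\delta)}{3\delta^2-2\delta^3}\le\frac{4R^2}{\delta^2},$$

where the middle bound is the maximum over $t$. □

## 3. Solving the equation with a blockwise nonlinear term

The method works in phases, each of which halves the level of the certificate. A phase first samples every block along about $h^{-(d-1)}$ rays. It then resolves the remaining uncertainty in about $h^2/\delta$ adaptive steps. The choice (1.3) balances these two costs.

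Fix a set $\mathcal U$ of $O_d(\kappa)$ unit vectors of $\mathbb R^d$ such that every unit vector is within $h$ of $\mathcal U$. Set

$$\Theta=24\sqrt{80m}\,\delta^{-3},\qquad H=2d\log_2(1+4\Theta),\qquad \mu=16Hh^2,\qquad K=\lceil552H\kappa\rceil .$$

A phase that starts at level $E$ uses the lengths

$$\tau=\sqrt{\delta E/(80m)},\qquad \rho=3\sqrt{E/\delta^3},\qquad \rho'=8\rho/\delta=\Theta\tau .$$

Let $\varphi_v$ be the multilinear hat functions of the lattice $(\tau/\sqrt d)\mathbb Z^d$. They are continuous and nonnegative, with $\sum_v\varphi_v(u)=1$ and $\sum_v\varphi_v(u)v=u$. We call $v$ *active* at $u$ if $\varphi_v(u)>0$. In that case $\|v-u\|\le\tau$.

For $r\ge0$ define a continuous radial map $S_{i,r}$ of $\mathbb R^d$ as follows. It fixes the ball of radius $r$ about $\bar x_i$. It moves any other point $x$ toward $\bar x_i$ so that

$$\|S_{i,r}(x)-\bar x_i\|=r+\frac{\|x-\bar x_i\|-r}{1+\mu}.$$

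**Algorithm 3.1.** (Radial sampling with reweighted models)

**Step 1.** Evaluate $f(0)$ and take the certificate of Lemma 2.3.

**Step 2.** If $2E/\delta\le\varepsilon^2R^2$, return $\bar x$.

**Step 3.** For all blocks simultaneously, evaluate $f_i$ at $\bar x_i$ and at the points

$$\bar x_i+\tau(17/16)^ju,\qquad u\in\mathcal U,\quad j=0,1,\dots,\quad \tau(17/16)^j\le\rho' .$$

**Step 4.** For each $i$, choose $\tau/2$-nets of the balls of radius $\rho'$ about $\bar x_i$ and about $f_i(\bar x_i)$, each with at most $(1+4\Theta)^d$ points. The elements $e=(\xi_e,\eta_e)$ of their product are the *test points*. There are at most $2^H$ of them, and each starts with weight 1. We say that $e$ *rejects* $(x,y)$ if

$$\|y-\eta_e\|>\|x-\xi_e\|+\tau .$$

Let $W_i(x,y)$ be the current total weight of the test points that reject $(x,y)$. Put $r_i^0=0$.

**Step 5.** For $k=1,\dots,K$ do the following.

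(a) For each lattice point $v$, choose $y_i^k(v)$ to minimize $W_i(v,y)$ among all $y$ for which $(v,y)$ is consistent. Put $g_i^k=\sum_v\varphi_v\,y_i^k(v)$.

(b) Find $x^k$ with $\|x^k-\bar x\|\le\rho$ such that

$$Ax^k-B|x^k|+y^k=b,\qquad y_i^k=g_i^k(u_i^k),\qquad u_i^k=S_{i,r_i^{k-1}}(x_i^k). \tag{3.1}$$

Put $z^k=(x^k,y^k)\in\mathcal G$ and $r_i^k=\max\{r_i^{k-1},\|u_i^k-\bar x_i\|\}$.

(c) Among the points $v$ active at $u_i^k$, let $v_i$ maximize $W_i(v,y_i^k(v))$. Evaluate $f$ once, at $(v_1,\dots,v_m)$.

(d) Delete the test points of block $i$ that reject $(v_i,f_i(v_i))$. Multiply the weight of each remaining $e$ by $1+\omega_k(e)$, where

$$\omega_k(e)=\sum_{v:\ e\text{ rejects }(v,\,y_i^k(v))}\varphi_v(u_i^k)\ \in[0,1].$$

**Step 6.** Replace $E$ by $E/2$, and replace $c_i$ by

$$c_i^{\rm new}(\zeta)=\frac89\Big[\frac1K\sum_{k}Q(\zeta-z_i^k)+\frac{c_i(\zeta)+a_i}8+\frac1{8K}\sum_kc_i(z_i^k)+\frac{10\tau^2}\delta\Big]. \tag{3.2}$$

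Go to Step 2.

The minimum in Step 5(a) exists, because $y=f_i(v)$ is feasible and $W_i$ takes finitely many values. All choices are made by fixed rules. Equation (3.1) is an NGAVE with a known nonlinear term, so solving it costs no evaluation of $f$. The function (3.2) has the form required in Definition 2.2, with centre $\frac8{9K}\sum_kz_i^k+\frac19\bar z_i$.

## 4. Global convergence

In Lemmas 4.1–4.4 we consider one phase that starts from a certificate of level $E$.

**Lemma 4.1.** *Step 5(b) has a solution.*

**Proof.** Consistency with the data point at $\bar x_i$ gives $\|g_i^k(u)-f_i(\bar x_i)\|\le\|u-\bar x_i\|+\tau$. Let $\|x-\bar x\|\le\rho$, and define $y(x)$ by the last two formulas in (3.1). Then $\|y(x)-f(\bar x)\|\le\rho+\sqrt m\,\tau$. By Lemma 2.2,

$$\|\Phi(f(\bar x))-\bar x\|\le2\|\bar x-x^*\|\le2\sqrt{2E/\delta}.$$

Therefore

$$\|\Phi(y(x))-\bar x\|\le(1-\delta)\rho+\sqrt m\,\tau+2\sqrt{2E/\delta}\le\rho .$$

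Brouwer's theorem gives a fixed point of $x\mapsto\Phi(y(x))$ in this ball. □

The next three lemmas concern a single block, whose index we omit. The first shows that fine sampling is needed only in the $d-1$ angular directions.

**Lemma 4.2.** *Let $z=(x,y)$ and $z'=(x',y')$ be consistent after Step 3. Suppose that $t=\|x-\bar x\|$ and $t'=\|x'-\bar x\|$ are at most $\rho'$. Then*

$$-Q(z-z')\le4h^2(t^2+t'^2)+\tfrac18\big(c(z)+c(z')+a\big)+8\tau^2 .$$

**Proof.** Translate so that $\bar z=0$, and write $(z+z')/2=z^\circ=(x^\circ,y^\circ)$. For every point $p$,

$$Q(z-z')=2Q(z-p)+2Q(z'-p)-4Q(z^\circ-p). \tag{4.1}$$

If $\|x^\circ\|<\tau$, take for $p$ the data point at $\bar x$. This gives $Q(z-z')\ge-8\tau^2$.

Otherwise, Step 3 supplies a data point $\zeta=(\xi,\eta)$ and a number $s\in[0,1/16]$ with $\|(1+s)\xi-x^\circ\|\le h\|x^\circ\|$. Take $p=(1+s)\zeta$. We have $Q(z-\zeta)\ge0$, $Q(z)=c(z)-a$ and $Q(\zeta)\ge-a$. Hence

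$$Q(z-p)=(1+s)Q(z-\zeta)-sQ(z)+s(1+s)Q(\zeta)\ge-s\,c(z)-s^2a .$$

The same holds for $z'$. Also,

$$Q(z^\circ-p)\le2h^2\|x^\circ\|^2\le h^2(t^2+t'^2).$$

Substituting these bounds in (4.1) proves the claim. □

**Lemma 4.3.** *Let $\zeta=(\xi,\eta)$ be consistent at the end of the phase, with $\|\xi-\bar x\|\le\rho'$. Then some test point $e$ satisfies $\sum_k\omega_k(e)\le H$, and $Q(z-\zeta)\ge-4\tau^2/\delta$ for every $z$ that $e$ does not reject.*

**Proof.** The weight deleted in Step 5(d) is $W(v_i,f_i(v_i))$. By Step 5(a) it is at least $W(v_i,y^k(v_i))$. By Step 5(c) this is at least $\sum_v\varphi_v(u^k)W(v,y^k(v))$, which bounds the weight added. So the total weight never exceeds $2^H$.

Choose $e$ with $\|\xi_e-\xi\|\le\tau/2$ and $\|\eta_e-\eta\|\le\tau/2$. Since $\zeta$ is consistent, $e$ rejects no data point and is never deleted. Thus $\prod_k(1+\omega_k(e))\le2^H$. The first claim follows from $1+\omega\ge2^\omega$ on $[0,1]$.

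Suppose $e$ does not reject $z=(x,y)$, and put $t=\|x-\xi\|$. Then $\|y-\eta\|\le t+2\tau$, so

$$Q(z-\zeta)\ge2\delta t^2-4\tau t-4\tau^2\ge-2\tau^2/\delta-4\tau^2\ge-4\tau^2/\delta. \qquad\square$$

The radial maps compensate for iterates that go far from $\bar x$. Write $r_*=r^K$ for the final radius.

**Lemma 4.4.** *Put $w^k=(u^k,y^k)$. For every $\zeta=(\xi,\eta)$, with $t=\|\xi-\bar x\|$,*

$$\sum_k\big(Q(z^k-\zeta)-Q(w^k-\zeta)\big)\ge8Hh^2r_*^2-64Hh^2t^2 .$$

**Proof.** The vector $x^k-u^k$ has length $\mu(r^k-r^{k-1})$. If it is nonzero, it points along $u^k-\bar x$, and $\|u^k-\bar x\|=r^k$. Therefore

$$\|x^k-\xi\|^2-\|u^k-\xi\|^2\ge2\langle x^k-u^k,u^k-\xi\rangle\ge2\mu(r^k-r^{k-1})(r^k-t).$$

The sum over $k$ is at least $\mu(r_*^2-2r_*t)\ge\mu(r_*^2/2-2t^2)$. Multiply by $1+2\delta\in[1,2]$ and use $\mu=16Hh^2$. □

**Theorem 4.1.** *Under Assumption 1.1, formula (3.2) defines a certificate of level $E/2$. Algorithm 3.1 returns a point within $\varepsilon R$ of $x^*$, and its number of evaluations satisfies the bound in Theorem 1.1(1).*

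**Proof.** We first check (C2). Let $z\in\mathcal G$ and sum (3.2) over its blocks. The first term in the bracket contributes at most $0$, by (2.1). The other three contribute at most $E/4$, $E/8$ and $E/8$, by (C2), Lemma 2.2 and the choice of $\tau$. So the sum is at most $E/2$.

For (C1), fix a block and a point $\zeta=(\xi,\eta)$ that is consistent at the end of the phase. Put $t=\|\xi-\bar x\|$ and

$$\Delta=8h^2r_*^2+4h^2t^2+\tfrac18(c(\zeta)+a)\ge0 .$$

For $v$ active at $u^k$, write $p_v=(v,y^k(v))$ and $t_v=\|v-\bar x\|$. Then $c(p_v)\ge0$, $t_v\le r_*+\tau$ and $t_v\le2\rho$.

Suppose first that $t\le\rho'$, and take $e$ from Lemma 4.3. Let $\iota_v=1$ if $e$ rejects $p_v$, and $\iota_v=0$ otherwise. Use Lemma 4.2 in the first case and Lemma 4.3 in the second. Since $t_v^2\le2r_*^2+2\tau^2$, $h\le1$ and $\delta\le1/2$, we obtain

$$Q(p_v-\zeta)\ge-\iota_v\Delta-\tfrac18c(p_v)-8\tau^2/\delta. \tag{4.2}$$

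Suppose next that $t>\rho'$, so that $t\ge4t_v/\delta\ge8t_v$. Both $p_v$ and $\zeta$ are consistent with the data point at $\bar x$. Hence

$$Q(p_v-\zeta)\ge(1+2\delta)(t-t_v)^2-(t+t_v)^2\ge\delta t^2-4tt_v\ge0 .$$

So (4.2) holds here with $\iota_v=0$.

In both cases the numbers $\omega_k=\sum_v\varphi_v(u^k)\iota_v$ satisfy $\sum_k\omega_k\le H$.

Since $w^k=\sum_v\varphi_v(u^k)p_v$, every point $p$ satisfies

$$\sum_v\varphi_v(u^k)Q(p_v-p)=Q(w^k-p)+\sum_v\varphi_v(u^k)Q(p_v-w^k)\le Q(w^k-p)+2\tau^2 .$$

We apply this with $p=\zeta$ and with $p=\bar z$. We also have $c(w^k)\le c(z^k)$, because $u^k$ is no farther from $\bar x$ than $x^k$ is. Averaging (4.2) therefore gives

$$Q(w^k-\zeta)\ge-\omega_k\Delta-\tfrac18c(z^k)-10\tau^2/\delta .$$

Sum over $k$ and add the inequality of Lemma 4.4. The terms in $r_*^2$ cancel, leaving

$$\sum_kQ(z^k-\zeta)+\frac18\sum_kc(z^k)+\frac{10K\tau^2}\delta\ge-68Hh^2t^2-\frac H8(c(\zeta)+a).$$

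By (2.2) and (1.3), $h^2t^2\le\kappa(c(\zeta)+a)$. The right side is thus at least

$$-69H\kappa\,(c(\zeta)+a)\ge-\frac K8(c(\zeta)+a).$$

This says that $c^{\rm new}(\zeta)\ge0$, which proves (C1).

Lemma 2.2 now gives the accuracy of the output. By Lemma 2.3 there are at most $\lceil\log_2(8\delta^{-3}\varepsilon^{-2})\rceil$ phases. Each uses $O(|\mathcal U|\log\Theta)+K=O_d(\kappa\log(n/\delta))$ evaluations. □

The method also applies when there is no margin. For unstructured nonexpansive maps in high dimension, the corresponding count has order $1/\varepsilon$ [13].

**Corollary 4.1.** *Let $f$ have blocks of size $d$, let $L=\ell>0$, and suppose (1.1) has a solution $x^*$ with $\|x^*\|\le R$. For $0<\varepsilon\le1/2$, a point with residual at most $\varepsilon LR$ can be found with*
$$O_d\Big(\varepsilon^{-\frac{d-1}{d+1}}\log\frac n\varepsilon\,\log\frac1\varepsilon\Big)$$
*evaluations.*

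**Proof.** Take $L=1$, $\delta=\varepsilon/8$ and $\tilde f=(1-\delta)f+\delta f(0)$. The equation with $\tilde f$ satisfies Assumption 1.1. Its solution $\tilde x$ obeys $\|\tilde x-x^*\|\le(1-\delta)\|\tilde x-x^*\|+\delta R$, so $\|\tilde x\|\le2R$.

Use Theorem 4.1 to find $\hat x$ within $\varepsilon R/4$ of $\tilde x$, and put $x=\Phi(\tilde f(\hat x))$. This point is also within $\varepsilon R/4$ of $\tilde x$. Its residual is

$$\|f(x)-\tilde f(\hat x)\|\le\delta\|x\|+\|x-\hat x\|\le\varepsilon R. \qquad\square$$

## 5. Worst-case examples

We now prove Theorem 1.1(2). Let $d\ge2$, and let $\delta$ be sufficiently small in terms of $d$. The solution will encode a path of length about $\kappa$. Each unknown block holds about $\kappa$ hidden bits, of which one evaluation can read at most one.

**Lines and linear maps.** Choose powers of two $N$ and $q$ with

$$c_d'\kappa\le N\le\kappa,\qquad \delta^{-4}\le q<2\delta^{-4}.$$

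If $c'_d>0$ is small enough, $N$ can be chosen so that $\mathbb R^d$ contains unit vectors $u_1,\dots,u_N$ at mutual distances at least $8h$.

Let $P=\mathbb F_q^2$. Let $\Lambda$ consist of the $Nq$ lines in $N$ fixed parallel classes, and let $a(\lambda)\in\{1,\dots,N\}$ be the class of $\lambda$. Write $Nq=2^s$, so that $s=O(\log\frac1\delta)$. Label the lines by the binary words of length $s$.

Let $\chi_\lambda\in\mathbb R^P$ be $q^{-1/2}$ times the indicator of $\lambda$. Define linear maps $Y:\mathbb R^\Lambda\to\mathbb R^P$ and $X:\mathbb R^\Lambda\to(\mathbb R^d)^P$ by

$$Ye_\lambda=\chi_\lambda-q^{-3/2}\mathbf 1,\qquad Xe_\lambda=(Ye_\lambda)\otimes u_{a(\lambda)} .$$

Nonparallel lines meet in exactly one point, so columns from different classes are orthogonal. Within a class, the Gram matrix is $I-q^{-1}\mathbf 1\mathbf 1^T$. Thus $X^TX=Y^TY$ is an orthogonal projection. In particular, $\|X\|=\|Y\|=1$, and $w\mapsto(Y^Tw,\,w-YY^Tw)$ is an isometry. Direct calculation gives

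$$\|Xe_\lambda-\chi_\lambda\otimes u_{a(\lambda)}\|=\|Y^T\chi_\lambda-e_\lambda\|=\|\chi_\lambda-YY^T\chi_\lambda\|=q^{-1/2}. \tag{5.1}$$

Let $\sigma$ be obtained from $\chi_\lambda$ by changing the signs of exactly $q/2$ of its nonzero entries. Every entry of $Y^T\sigma$ is $0$ or $\pm1/q$. Hence

$$\|Y^T\sigma\|\le\sqrt{N/q}\le\delta^{3/2}. \tag{5.2}$$

**The unknown blocks.** Put $J=\lfloor N/(24s)\rfloor\ge1$ and $T=3Js\le\kappa/8$. We will show that $J$ evaluations do not suffice.

The hidden information is a set of *marked* triples $(t,p,a)$, where $1\le t\le T$, $p\in P$ and $1\le a\le N$. For a unit vector $u$ and $r\ge0$, define

$$\psi_{t,p}(u)=2h-\max_{a:\,(t,p,a)\text{ marked}}\big(4h-\|u-u_a\|\big)^+,$$

$$\Gamma_{t,p}(ru)=r\big(\cos\psi_{t,p}(u),\ \sin\psi_{t,p}(u),\ 0,\dots,0\big).$$

An empty maximum is $0$. The function $\psi_{t,p}$ is 1-Lipschitz. The identity

$$\|ru-r'u'\|^2=(r-r')^2+rr'\|u-u'\|^2$$

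then shows that $\Gamma_{t,p}$ is 1-Lipschitz.

We have $\psi_{t,p}(u_a)=-2h$ if $(t,p,a)$ is marked, and $\psi_{t,p}(u_a)=2h$ otherwise. An input $ru\ne0$ *touches* $(t,p,a)$ if $\|u-u_a\|<4h$. An input of $\Gamma_{t,p}$ touches at most one triple, and the output depends on no other mark.

The triples of a line $\lambda$ at stage $t$ are $(t,p,a(\lambda))$ with $p\in\lambda$. The line has *type 0* at that stage if none of them is marked. It has *type 1* if exactly half are marked. In either case, its *successor* is obtained by deleting the first bit of its label and appending its type.

**One stage.** For $\xi\in\mathbb R^\Lambda$, define $U_t(\xi),V_t(\xi)\in\mathbb R^\Lambda$ by the following operations.

1. Apply $\Gamma_{t,p}$ to block $p$ of $X\xi$. Collect the first and second output coordinates in $v,w\in\mathbb R^P$.
2. Put $\beta=Y^Tw$ and $w'=w-Y\beta$. Then put $v'_p=(v_p^2+w_p'^2)^{1/2}$.
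3. Put $\alpha=Y^Tv'$. Then put $U_t(\xi)=\alpha\cos h+\beta\sin h$ and $\omega=\beta\cos h-\alpha\sin h$.
4. For each word $j$ of length $s-1$, let $\pi=(\omega_{0j},\omega_{1j})$. Put $V_t(\xi)_{j0}=\|\pi^+\|$ and $V_t(\xi)_{j1}=\|\pi^-\|$.

Each operation is positively homogeneous. Each is also 1-Lipschitz, as a map from the variables it receives to the variables it passes on.

**Lemma 5.1.** *If $\lambda$ has type 0 or 1 at stage $t$, with successor $\lambda'$, then*

$$\big\|\big(U_t(e_\lambda),V_t(e_\lambda)\big)-\big(e_\lambda\cos h,\ e_{\lambda'}\sin h\big)\big\|=O(\delta^{3/2}),$$

*with an absolute constant.*

**Proof.** Write $\approx$ for equality up to $O(\delta^{3/2})$ in norm. The operations do not amplify errors. By (5.1), we may therefore replace $Xe_\lambda$ by $\chi_\lambda\otimes u_{a(\lambda)}$. Then $v=\chi_\lambda\cos2h$.

For type 0, $w=\chi_\lambda\sin2h$. By (5.1), $w'\approx0$, $\beta\approx e_\lambda\sin2h$ and $\alpha\approx e_\lambda\cos2h$. So $U_t\approx e_\lambda\cos h$ and $\omega\approx e_\lambda\sin h$.

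For type 1, $w=\sigma\sin2h$ with $\sigma$ as in (5.2). Hence $\beta\approx0$, $w'\approx w$, $v'\approx\chi_\lambda$ and $\alpha\approx e_\lambda$. So $U_t\approx e_\lambda\cos h$ and $\omega\approx-e_\lambda\sin h$.

In both cases the last operation gives $V_t\approx e_{\lambda'}\sin h$. □

**The equation.** Fix a line $\lambda_1$. Call a marking *valid* if it determines a path $\lambda_1,\dots,\lambda_T$, where each $\lambda_t$ has type 0 or 1 at stage $t$ and $\lambda_{t+1}$ is its successor.

**Lemma 5.2.** *Let $n\ge\delta^{-10}$ be a multiple of $d$, and put $R=2\sqrt T$. To each marking one can assign an NGAVE of order $n$, with blocks of size $d$, such that:*

*(a) $B=0$, $L=1$, and (1.2) holds;*

*(b) $A$, $b$ and all blocks of $f$ are independent of the marking, except for one copy of each $\Gamma_{t,p}$;*

*(c) the solution for a valid marking has norm at most $R$;*

*(d) if the paths of two valid markings differ at $T/3$ or more stages, their solutions are more than $R/5$ apart.*

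**Proof.** On $(\mathbb R^\Lambda)^T$ define

$$\mathcal T(\xi)_t=U_t(\xi_t)\cos h+V_{t-1}(\xi_{t-1})\sin h,$$

omitting the second term for $t=1$. The construction gives a factorization

$$\mathcal T=C_3\circ f^{(3)}\circ C_2\circ f^{(2)}\circ C_1\circ f^{(1)}\circ C_0 .$$

Here the $C_j$ are fixed linear maps of norm at most 1, and $C_0=\operatorname{diag}(X,\dots,X)$. The maps $f^{(j)}$ collect the nonlinear operations in items 1, 2 and 4, together with identities on coordinates that are passed on unchanged. We pad their blocks with zeros to size $d$. They are 1-Lipschitz and positively homogeneous, and only $f^{(1)}$ depends on the marking.

Let $\gamma=1-\delta$ and $g=(\gamma^3\sin^2h\;e_{\lambda_1},0,\dots,0)$. Let $\xi$ be the fixed point of $\gamma^3\mathcal T+g$. Put

$$\nu=\frac{\gamma^3\sin^2h}{1-\gamma^3\cos^2h},\qquad\text{so that}\qquad0\le1-\nu\le\frac{3\delta}{\sin^2h}\le\frac4\kappa .$$

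Since $T\le\kappa/8$, we have $1/2\le\nu^t\le1$ for $t\le T$.

For a valid marking, set $\tilde\xi_t=\nu^te_{\lambda_t}$. Lemma 5.1 and the identity $\nu=\gamma^3(\nu\cos^2h+\sin^2h)$ give

$$\|\gamma^3\mathcal T(\tilde\xi)+g-\tilde\xi\|=O(\delta^{3/2}\sqrt T).$$

By contraction, $\|\xi-\tilde\xi\|=O(\sqrt{\delta T})$.

Now consider the system

$$x^{(1)}=\gamma C_0C_3f^{(3)}(x^{(3)})+C_0g,\qquad x^{(2)}=\gamma C_1f^{(1)}(x^{(1)}),\qquad x^{(3)}=\gamma C_2f^{(2)}(x^{(2)}).$$

Its order is $O(dTq^2)\le\delta^{-10}$, and we pad it to order $n$ with zero blocks. It has the form $x=\gamma Cf(x)+g'$ with $\|C\|\le1$. By homogeneity, its solution satisfies $x^{(1)}=C_0\xi$ and $\|x\|\le\sqrt3\|\xi\|$.

Raise every singular value of $C$ that is below $\delta^2$ to $\delta^2$, and call the result $\tilde C$. This moves the solution by at most $\delta\|x\|$. With $A=-(\gamma\tilde C)^{-1}$ and $b=Ag'$, the modified system is $Ax+f(x)=b$. Properties (a) and (b) hold.

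For a valid marking, the solution has norm at most $(\sqrt3+O(\sqrt\delta))\sqrt T$, which gives (c). Its first part is within $O(\sqrt{\delta T})$ of $(\nu^tXe_{\lambda_t})_t$. For distinct lines, $\|Xe_\lambda-Xe_{\lambda'}\|^2\ge2-2/q$. The distance in (d) is therefore at least

$$\big(1/\sqrt6-O(\sqrt\delta)\big)\sqrt T>\tfrac25\sqrt T=R/5. \qquad\square$$

**Theorem 5.1.** *For every deterministic method that makes at most $J$ evaluations, some valid marking forces an error greater than $R/10$ on the equation of Lemma 5.2.*

**Proof.** We may assume that exactly $J$ evaluations are made. Call a line *$k$-blocked* at stage $t$ if the first $k$ evaluation points touch more than half of its triples at that stage. One evaluation touches at most $q^2$ triples per stage. So for $k\le J$, the fraction of $k$-blocked lines at any stage is at most $2J/N\le1/(12s)$.

Divide the stages into $3J$ epochs of $s$ consecutive stages. A *route* through an epoch consists of an initial line and a word of $s$ prescribed types. It determines one line at each stage of the epoch. It ends at the line whose label is the word of types, and this line starts the next epoch. Call the route *$k$-free* if none of its $s$ lines in the epoch is $k$-blocked.

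For a uniformly random route, the line at each stage is uniform on $\Lambda$. Hence at most $1/12$ of the routes fail to be $k$-free. Call a line *$(j,k)$-good* if at least half of the routes from it through epoch $j$ are $k$-free. At least $5/6$ of the lines are $(j,k)$-good. For $j=3J+1$, regard every line as good. Different routes from one line end at different lines, so we obtain:

$(*)$ For $k,k'\le J$, every $(j,k)$-good line has $k$-free routes through epoch $j$ to at least $|\Lambda|/3$ different $(j+1,k')$-good lines.

We answer the evaluations so that, after $k$ answers, the following conditions hold:

- All marks lie in epochs $1,\dots,k$, and the current marking reproduces all answers given.
- The path is determined through these epochs, and it enters epoch $k+1$ at a $(k+1,k)$-good line.

These conditions hold for $k=0$. When the next evaluation point is presented, the $(k+1)$-blocked lines become known. By $(*)$, we can extend the path through epoch $k+1$ along a $k$-free route that ends at a $(k+2,k+1)$-good line. On each line of this route that is to have type 1, mark $q/2$ triples not touched by the first $k$ evaluations. This is possible because the route is $k$-free, and it changes no earlier answer. Then answer according to the new marking.

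After $J$ answers, apply $(*)$ with $k=k'=J$ to construct two continuations of the path. Choose them to end each remaining epoch at different good lines. Each continuation can be realized by marking only untouched triples. We obtain two valid markings that give the same $J$ answers.

In every remaining epoch, the two words of types differ. A difference of types at stage $t$ makes the lines differ at stages $t+1,\dots,t+s$. Take one such difference from each of the epochs $J+1,J+3,\dots,3J-1$. The resulting sets of stages are disjoint, so the paths differ at no fewer than $Js=T/3$ stages.

By Lemma 5.2(d), the two solutions are more than $R/5$ apart. The method returns the same point for both, so one of its errors exceeds $R/10$. □

Since $J\ge c_d\kappa/\log\frac1\delta$, this proves Theorem 1.1(2).

## 6. Conclusions

For NGAVE with blocks of fixed size $d$ and margin $\delta$, the deterministic evaluation complexity is $\delta^{-(d-1)/(d+1)}$ up to logarithmic factors, once $n$ is polynomially large in $1/\delta$. Both bounds come from one balance: a block has about $h^{-(d-1)}$ directions at angular resolution $h$, and features of size $h$ can affect about $h^2/\delta$ successive stages of a computation.

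Three questions remain open. Algorithm 3.1 is designed to save evaluations, and we give no bound on the work needed to solve (3.1). The lower bound does not cover randomized methods, since a few random probes reveal the type of a line with high probability. Finally, the logarithmic factors in the two bounds do not match.
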